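# Four Is a Ceiling for the Catapult Phase of Quadratic Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent can converge above the linear stability threshold $\eta\lambda=2$, where $\eta$ is the learning rate and $\lambda$ is the top eigenvalue of the initial neural tangent kernel (NTK). We ask how far this catapult phase can be extended by a good choice of quadratic model and dataset. We prove that it cannot cover any interval beyond $\eta\lambda=4$. For every wide quadratic model in the usual scaling, and on every dataset, the fraction of learning rates near $\eta$ whose loss stays at the catapult scale is at most $\log 3/\log(\eta\lambda-1)$. For the pure quadratic model on one datapoint we also settle the case of equality: only the spectrum of the linear net reaches 4, and every other spectrum diverges with positive probability strictly below 4. The linear net is also the only such model with a sharp threshold. For all others, convergent and divergent learning rates alternate infinitely often on an open set of initializations.

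## 1. Introduction

A wide neural net trained at a small learning rate behaves like its linearization, which is unstable once $\eta\lambda>2$. Lewkowycz et al. (2020) found that the net itself can survive this instability. Its loss rises to a height proportional to the width, its NTK shrinks, and the loss falls again. For the two-layer linear net on one datapoint, this catapult phase is exactly the interval $2<\eta\lambda<4$.

Meltzer, Chen and Liu (2023) studied the same mechanism in quadratic models. For the pure quadratic model on one datapoint, they used the weight norm to obtain one condition for convergence and another for divergence. The two conditions meet when all eigenvalues of the meta-feature function have the same modulus, as in the linear net. Otherwise they leave a gap around $\eta\lambda=4$, which can be arbitrarily wide. Yet their experiment with moduli spread over $[1,2]$ again shows convergence up to 4.

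A quadratic model comes with a great deal of freedom, since its features, meta-features and data can all be chosen. This suggests an extremal question: *can any choice give a longer catapult phase than the linear net, and which choices tie with it?*

We show that no choice does better. The reason is that one step of gradient descent is a polynomial map of degree 3. Such a map cannot keep an entire unstable curve bounded while stretching it by a factor $\eta\lambda-1>3$. This argument uses neither homogeneity nor any structure in the data. We then determine the ties among pure models on one datapoint, and show that the gap left by the weight norm generally contains no single transition point.

**Notations:** We write $|\cdot|$ for the Euclidean or Hermitian norm, $\|\cdot\|$ for the operator norm, and $\theta^2=|\theta|^2$. A transpose never includes complex conjugation. The Jacobian of $f$ is $\mathrm df$. The subscript $t$ counts steps of gradient descent, and $h=\eta\lambda$ is the normalized learning rate. The positive constants $c,C$ may change from line to line.

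## 2. Related works

The upper end of the catapult phase is known in several models whose dynamics closes on one or two variables. Lewkowycz et al. (2020) treated the linear net. Zhu et al. (2022) treated the quadratic approximation of a two-layer ReLU net, for one datapoint or one-dimensional inputs. Chen et al. (2023) reduced quadratic regression on orthogonal data to a scalar cubic map and found its phases. Hofmann (2026) discusses the Chebyshev map at which bounded behavior ends in that family. Liang and Montúfar (2025) found the exact critical step size for the loss $(u^Tv-y)^2$, for any label and almost every initialization.

For a general meta-feature spectrum, the best upper bound we know is that of Meltzer, Chen and Liu (2023). It concerns one datapoint and deteriorates with the condition number. We know of no earlier upper bound that is uniform over quadratic models or datasets.

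Sohl-Dickstein (2024) observed fractal boundaries between convergent and divergent learning rates. Liang and Montúfar (2025) proved that weight decay makes the boundary of the linear net self-similar, while the unregularized boundary is smooth up to a null set. Theorem 4 below shows that the linear net is exceptional even among unregularized quadratic models.

Our method comes from complex dynamics. For polynomials in one variable, bounds on the multiplier of a fixed point in terms of the degree are due to Pommerenke (1986), Eremenko and Levin (1989), and Levin (1991), with Chebyshev polynomials as extremal examples. Eremenko and Levin argue through the growth of Poincaré's linearizing entire function. Dujardin and Lyubich (2015) use a related growth argument in two variables. We borrow this idea, together with the differential inequality of Carleman (1933). What we add is the passage to wide models with constants independent of the dimension, the bound on the density of learning rates, and an equality case for dynamics in arbitrarily many variables.

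## 3. The upper critical point in the learning rate

### 3.1 Model definitions

**Quadratic models.** On $D$ datapoints, the outputs, errors and loss are
$$z_\alpha=\phi_\alpha^T\theta+\frac\zeta2\,\theta^T\psi_\alpha\theta,\qquad \epsilon_\alpha=z_\alpha-y_\alpha,\qquad L=\frac1{2D}\sum_{\alpha=1}^D\epsilon_\alpha^2,$$
where $\theta\in\mathbb R^n$ and each $\psi_\alpha$ is symmetric. We train by $\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)$. The NTK is $H_{\alpha\beta}=D^{-1}\nabla z_\alpha^T\nabla z_\beta$, and $\lambda=\lambda_{\max}(H_0)$.

The wide limit is $\zeta\to0$, usually with $\zeta^2=1/n$. The loss in a catapult peaks at order $\zeta^{-2}$.

Let $P$ project onto the eigenvectors of $H_0$ with eigenvalue at least $\lambda(1-1/\log\zeta^{-1})$. We call a model, together with its data and initial weights, **$B$-regular** if
$$\|\psi_\alpha\|\le B,\qquad B^{-1}\le\lambda\le B,\qquad L_0\le B,\qquad D^{-1}|P\epsilon_0|^2\ge B^{-1}.$$
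The last condition says that the initial error excites the top of the spectrum. The standard Gaussian initialization is $B$-regular with probability close to one when $B$ is large (Appendix C.2).

**The toy model.** This is the pure quadratic model $z=\frac\zeta2\theta^T\psi\theta$ on one datapoint with label $0$. We assume that $\psi$ has eigenvalues of both signs. We discard its kernel, which never moves, so all eigenvalues lie in a set
$$\Sigma=\{\xi:\ \xi_-\le|\xi|\le\xi_+\},\qquad \xi_->0.$$
A run **converges** if $L_t\to0$ with bounded weights. It **diverges** if $\theta_t^2\to\infty$ and $L_t\not\to0$.

A **wide toy model with spectrum $\nu$** is a sequence of toy models with $n\to\infty$, fixed $\Sigma$, $\zeta^2=1/n$ and $\operatorname{Tr}\psi=o(\sqrt n)$, whose empirical eigenvalue distributions tend to $\nu$. We draw $\theta_0\sim\mathcal N(0,I)$ and set $\eta=h/H_0$.

### 3.2 Summary of Results

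**Theorem 1 (the ceiling).** *Take any sequence of $B$-regular quadratic models with $\zeta\to0$, where $n$ and $D$ may vary arbitrarily. For every $R>0$ and $4\le h_1<h_2$,*
$$\limsup\ \operatorname{Leb}\Big\{h\in[h_1,h_2]:\ \sup_t L_t\le R\zeta^{-2}\Big\}\ \le\ \int_{h_1}^{h_2}\frac{\log3}{\log(h-1)}\,dh .$$

**Theorem 2 (the case of equality).** *Take a wide toy model for which $|\xi|$ is not $\nu$-almost surely constant. There is $h_*<4$ such that*
$$\liminf_{n\to\infty}\Pr(\text{divergence})>0\qquad\text{for every }h>h_*.$$

**Theorem 3 (a mixed phase).** *Take a wide toy model with $\nu$ supported on $\{a,-b\}$, where $a>b>0$. Suppose either that $\bar h=4$, or that $\bar h>4$ and $b/a$ is small enough in terms of $\bar h$. Then, for every $h$ near $\bar h$, convergence and divergence both have probability bounded away from zero as $n\to\infty$.*

**Theorem 4 (sharpness at finite width).** *Fix a toy model of any width.*

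1. *If $\psi^2$ is a multiple of the identity and $z_0\neq0$, the run converges for $h<4$ and diverges for all but countably many $h>4$.*
2. *Otherwise there is a nonempty open set of initial weights with the following property. For each $\theta_0$ in it, infinitely many intervals of convergent learning rates alternate with intervals in which all but countably many learning rates are divergent.*

The first part of Theorem 4 is the known threshold (Lewkowycz et al., 2020; Meltzer, Chen and Liu, 2023). We include it to complete the classification.

| Model | Just below $h=4$ | Above $h=4$ |
|---|---|---|
| Any wide quadratic model, any data | Depends on the model | Catapult density at most $\log3/\log(h-1)$ |
| Toy model with $\psi^2\propto I$ | Converges | Diverges |
| Wide toy model, $\xi^2$ not constant | Diverges with positive probability | Diverges with positive probability |
| Wide toy model on $\{a,-b\}$, $a\neq b$ | Both outcomes occur | Both outcomes occur near 4 |

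*Table 1. Behavior around the ceiling.*

A few comments on the scope of these statements follow.

- The constant 4 in Theorem 1 is optimal, because the linear net converges for every $h<4$. By Theorem 3, the right-hand side cannot be replaced by zero on any interval. We do not claim that the function $\log3/\log(h-1)$ is optimal.
- Theorem 1 shows that the loss exceeds any fixed multiple of the catapult scale. In this generality we do not prove that it tends to infinity at fixed width. In the toy model, leaving that scale forces divergence outside a countable set of learning rates.
- Theorem 2 gives no numerical value for $h_*$. The open set in Theorem 4 may have small Gaussian measure when $n$ is large.

### 3.3 Sketch of a Proof

In the variable $\zeta\theta$, a wide model starts very close to a zero of the loss. A small displacement along the top NTK direction is multiplied by $-r$ at each step, where $r=h-1$. The run therefore follows an unstable curve $\Phi$ that satisfies
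$$\Phi(-r\tau)=G(\Phi(\tau)),$$
where $G$ is the gradient descent map. The initial error and the learning rate select a value of $\tau$, up to powers of $-r$. Changing $h$ by order $1/\log\zeta^{-1}$ sweeps once through all such values.

The map $G$ is cubic, so multiplying $\tau$ by $r$ at most triples $\log|\Phi|$. Hence $\Phi$ is an entire function of order at most
$$\varrho=\frac{\log 3}{\log r}.$$
When $h>4$ we have $\varrho<1$, and a nonconstant entire function of order below 1 cannot be bounded on the real line. Carleman's inequality refines this: the function can be bounded on at most a fraction $\varrho$ of the line, measured logarithmically. This gives Theorem 1.

At $h=4$ a bounded curve is extremal, and the output along it must grow like a sine function away from the real axis. In the toy model this forces the NTK to be an affine function of the output along the curve. Expanding that relation at $\tau=0$ gives equality in a Cauchy–Schwarz inequality for the spectrum, so $|\xi|$ is constant. The appendices contain the full proofs.

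## 4. Examples

We ran no simulations. The following cases illustrate the theorems.

### 4.1 Linear Net

For $\psi^2=I$ and $h=4$, the rescaled output $s=\eta\zeta z$ obeys $s_{t+1}=s_t^3-3s_t$. Along the unstable curve it equals $2\sin(\tau/2)$. This function is bounded on the real line and has order exactly 1, so the growth argument is tight.

### 4.2 Linear Meta-Feature Function

Figure 1 of Meltzer, Chen and Liu (2023) uses eigenvalues $\pm\xi$ with $\xi$ uniform on $[1,2]$, and reports convergence up to $h=4$. By Theorem 2 this agreement with the linear net is only approximate. Divergence has positive probability on an interval of learning rates below 4, and this persists as the width grows.

### 4.3 ReLU Net

Experiments suggest that wide ReLU nets can catapult up to $h\approx12$ (Lewkowycz et al., 2020). No regular quadratic surrogate can reproduce such a phase, however its features are chosen. Near $h=10$, for example, Theorem 1 allows a catapult for at most half of the learning rates.

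## 5. Conclusions

The number 4 appears in the weight norm identity of Meltzer, Chen and Liu through homogeneity. We have shown that it is also a limit imposed by the degree of the update map, and in that role it applies to every quadratic model and dataset. Within the toy model, the linear net's spectrum is characterized both by reaching this limit and by having a sharp threshold.

Two problems remain open. The first is to classify the models that reach 4 on several datapoints. Our argument relies on the zeros of a scalar error, which a vector of errors need not have. The second is to decide whether every spectrum with non-constant $|\xi|$ has a mixed phase at infinite width.

## Appendix A. Early Time Dynamics

Let $f(x)=f_0+Jx+Q(x)$ be a map between real Hilbert spaces. Assume that $\|J\|=1$ and that $Q$ is homogeneous quadratic with $\|\mathrm dQ(x)\|\le K|x|$. Put
$$A=J^TJ,\qquad N(x)=\mathrm df(x)^T\big(f(x)-f_0\big)-Ax .$$
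The map $N$ has only quadratic and cubic terms, and does not depend on $f_0$. Gradient descent on $\frac12|f|^2$ with step $h$, and its linearization, are
$$x_{t+1}=(I-hA)x_t-hN(x_t)-h\,\mathrm df(x_t)^Tf_0,\qquad \bar x_{t+1}=(I-hA)\bar x_t-hJ^Tf_0, \tag{1}$$
with $x_0=\bar x_0=0$.

We compare (1) with a reference map
$$G(x)=(I-\tilde h\tilde A)x-\tilde hN(x),$$
where $\tilde h>2$, $0\preceq\tilde A\preceq I$, and $\tilde Av=v$ for a unit vector $v$. Write $r=\tilde h-1$ and $\varrho=\log3/\log r$. We extend $G$ to complex $x$.

### A.1 The Unstable Curve

The first lemma is Poincaré's classical construction, with constants that do not depend on the dimension.

**Lemma 5.** *There is an entire function $\Phi$, real on $\mathbb R$, such that $\Phi(-r\tau)=G(\Phi(\tau))$ and*
$$|\Phi(\tau)-\tau v|\le C|\tau|^2\quad(|\tau|\le c),\qquad \log^+|\Phi(\tau)|\le C(1+|\tau|^\varrho)\quad(\tau\in\mathbb C). \tag{2}$$
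*The constants depend only on $K$ and on a compact subset of $(2,\infty)$ containing $\tilde h$.*

*Proof.* On the unit ball, $|G(x)|\le r|x|(1+C|x|)$ and $\|\mathrm dG(x)\|\le r(1+C|x|)$. The product $\prod_{j<k}(1+2Cr^j|x|)$ is at most 2 when $r^k|x|$ is small. Induction therefore gives
$$|G^k(x)|\le2r^k|x|,\qquad\|\mathrm dG^k(x)\|\le2r^k\qquad\text{for }|x|\le cr^{-k}. \tag{3}$$

Set $\Phi_k(\tau)=G^k((-r)^{-k}\tau v)$. We have
$$G\big((-r)^{-k-1}\tau v\big)=(-r)^{-k}\tau v+O(r^{-2k}|\tau|^2),$$
so (3) gives $|\Phi_{k+1}-\Phi_k|\le Cr^{-k}|\tau|^2$ on a small disc. The limit $\Phi$ is holomorphic there and satisfies the first bound in (2). It also satisfies the functional equation, which extends it to $\mathbb C$.

Since $G$ is cubic, there is $C_1\ge1$ such that $[x]:=C_1\max(1,|x|)$ obeys $[G(x)]\le[x]^3$. Any $\tau$ with $|\tau|\ge1$ is reached from the small disc in $\log_r|\tau|+O(1)$ steps. This proves the second bound. ∎

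### A.2 Gradient Descent Follows the Curve

**Lemma 6.** *Consider a sequence of the above problems with a common $K$. Suppose that $f_0\to0$, that $\|\tilde A-A\|\to0$, and that $h$ and $\tilde h$ tend to the same limit $h_\infty>2$. Let $T\to\infty$ with $|f_0|(h-1)^T$ bounded. Suppose that, for a bounded real sequence $\tau$,*
$$\bar x_{T-k}-(-r)^{-k}\tau v\to0\qquad\text{for every fixed }k\ge0 .$$
*Then $x_{T+j}-\Phi((-r)^j\tau)\to0$ for every fixed $j\in\mathbb Z$.*

*Proof.* Put $\varepsilon_t=|f_0|(h-1)^t$, so that $|\bar x_t|\le C\varepsilon_t$. While $|x_t|\le1$, the difference $d_t=|x_t-\bar x_t|$ satisfies
$$d_{t+1}\le(h-1)d_t+C\big(|x_t|^2+|f_0||x_t|\big).$$
By induction, $d_t\le C\varepsilon_t^2$ as long as $\varepsilon_t\le c$. Let $r_\infty=h_\infty-1$. Together with (2), this gives
$$\limsup\big|x_{T-k}-\Phi((-r)^{-k}\tau)\big|\le Cr_\infty^{-2k}$$
for every large fixed $k$, with $C$ independent of $k$.

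Both of these points eventually lie in a ball of radius $Cr^{-k}$. On that ball, $G^{k+j}$ has Lipschitz constant at most $C_jr^k$, because (3) covers all but a bounded number of the steps. The true update differs from $G$ by $o(1)$ uniformly on bounded sets, so $x_{T+j}-G^{k+j}(x_{T-k})\to0$. Hence
$$\limsup\big|x_{T+j}-\Phi((-r)^j\tau)\big|\le C_jr_\infty^{-k}.$$
Now let $k\to\infty$. ∎

### A.3 A Density Bound

**Lemma 7.** *Let $\ell$ be a nonconstant entire function with $\ell(0)=0$ and $\log^+|\ell(\tau)|\le C(1+|\tau|^\varrho)$. Suppose that $\ell$ is bounded on a closed set $E\subset\mathbb R$ with $-rE=E$, where $r>1$. Then, for every $c_0>0$,*
$$\operatorname{Leb}\{u\in[0,1]:\ c_0r^{2u}\in E\}\le\varrho .$$

*Proof.* We follow Carleman's method. Let $|\ell|\le M$ on $E$, with $M>0$. Choose a smooth convex function $\chi\ge0$ of bounded slope that vanishes exactly on $(-\infty,0]$. Then $w=\chi(\log|\ell/M|)$ is smooth, nonnegative and subharmonic. It vanishes on $E$ and near $0$, and it is not identically zero by Liouville's theorem.

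Write $\tau=e^{y+i\vartheta}$ and define
$$F(y)=\int_0^{2\pi}w^2\,d\vartheta,\qquad \omega(y)=\tfrac12\,\#\big(E\cap\{e^y,-e^y\}\big).$$
Wirtinger's inequality, on one arc of length $2\pi$ or on two arcs of length $\pi$, gives $\int w_\vartheta^2\ge\omega^2\int w^2$. Since $w_{yy}\ge-w_{\vartheta\vartheta}$,
$$F''=2\int(w_y^2+ww_{yy})\ \ge\ 2\int(w_y^2+w_\vartheta^2)\ \ge\ 2\int(w_y^2+\omega^2w^2)\ \ge\ 2\omega F'.$$
Choose $y_0$ with $F'(y_0)>0$. Then $F'(y)\ge F'(y_0)\exp\big(2\int_{y_0}^y\omega\big)$ for $y\ge y_0$.

Because $-rE=E$, the function $\omega$ is periodic, and its mean $\bar\omega$ equals the measure in the statement. Thus $F(y)\ge ce^{2\bar\omega y}$ for large $y$. The growth assumption gives $F(y)\le Ce^{2\varrho y}$, so $\bar\omega\le\varrho$. ∎

## Appendix B. Derivations for a Single Datapoint

### B.1 States and Outcomes

Let $\xi_i$ be the eigenvalues of $\psi$, and let $\theta_i$ be the weights in its eigenbasis. Define
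$$\mu=\eta\zeta^2\sum_i\theta_i^2\,\delta_{\xi_i},\qquad m_k=\int\xi^k\,d\mu,\qquad s=\tfrac12m_1 .$$
Then $m_0=\eta\zeta^2\theta^2$, $s=\eta\zeta z$ and $m_2=\eta H$. One step of gradient descent is the map $\mathcal G\mu=(1-s\xi)^2\mu$.

We let $\mathcal G$ act on all finite positive measures on $\Sigma$, which we call *states*. It is continuous in the weak topology. With a prime denoting one step,
$$m_k'=m_k-2sm_{k+1}+s^2m_{k+2}. \tag{4}$$
In particular,
$$m_0'=m_0+s^2(m_2-4),\qquad s'=s\big(1-m_2+\tfrac12sm_3\big). \tag{5}$$

The first identity in (5), and the two criteria below, are those of Meltzer, Chen and Liu (2023). Let $\mathcal C$ be the set of states whose orbit enters $\{\xi_+^2m_0<4\}$. Let $\mathcal D$ be the set whose orbit enters $\{\xi_-^2m_0>4\}$. Both sets are open.

In $\mathcal C$, the mass $m_0$ is eventually nonincreasing and $m_2\le4-c$. Hence $\sum s_t^2<\infty$, and the run converges.

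In $\mathcal D$, the mass is eventually nondecreasing and $m_2\ge4+c$. From then on, $|s|\le1/\xi_+$ implies
$$|s'|\ge(m_2/2-1)|s|\ge(1+c/2)|s|.$$
So unless some $s_t$ is exactly zero, we have $|s_t|>1/\xi_+$ infinitely often. Then $m_0\to\infty$, and the run diverges.

Exact zeros are negligible. For fixed $\theta_0$ with $z_0\ne0$, each $z_t$ is a nonzero polynomial in $\eta$, so only countably many learning rates are affected. For fixed $h>2$, each $s_t$ is a rational function of $\theta_0$. It is not identically zero, since $s_t/s_0\to(1-h)^t$ as $s_0\to0$, so it vanishes with probability zero.

Taking $\xi_-=\xi_+$ proves the first part of Theorem 4.

### B.2 The Unstable Curve of a State

Let $\mu$ be a state with $h=m_2>2$, and put $r=h-1$. Its orbit is $X_t^2\mu$, where $X_t\in L^2(\mu)$ starts at $X_0=1$ and follows gradient descent with step 1 on $\frac12s^2$, with $s=\frac12\int\xi X^2d\mu$. This is the setting of Appendix A with
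$$x=X-1,\qquad f=s/\sqrt h,\qquad v=J^T=\xi/\sqrt h,\qquad \tilde A=A,\qquad\tilde h=h .$$
Using Lemma 5, define
$$X(\tau)=1+\Phi(\tau/\sqrt h),\qquad \sigma(\tau)=\tfrac12\int\xi\,\big(X(\tau)^2-1\big)\,d\mu=\tau+O(\tau^2).$$
For real $\tau$, put $U_\mu(\tau)=X(\tau)^2\mu$. The functional equation reads $X(-r\tau)=(1-\sigma(\tau)\xi)X(\tau)$, so
$$X(\tau)=\prod_{j\ge1}\big(1-\sigma((-r)^{-j}\tau)\,\xi\big). \tag{6}$$

Insert (6) into the definition of $\sigma$ and compare Taylor coefficients. For $k\ge2$, the $k$-th coefficient of $\sigma$ appears with the nonzero factor $1+h/((-r)^k-1)$. The other terms involve only earlier coefficients and moments of $\mu$. Each coefficient is therefore continuous in $\mu$. By the uniform bounds (2) and the product (6), $U_\mu(\tau)$ is jointly continuous in $(\mu,\tau)$.

Call $\mu$ an *unstable minimum* if $s=0$ and $m_2>2$. In that case $\sigma(\tau)=s(U_\mu(\tau))$, which we write as $s(\tau)$, and $\mathcal GU_\mu(\tau)=U_\mu(-r\tau)$.

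**Lemma 8.** *Let $\mu$ be an unstable minimum.*

1. *If $\mu_i\to\mu$, $T_i\to\infty$ and $s(\mu_i)(1-m_2(\mu_i))^{T_i}\to\tau$, then $\mathcal G^{T_i}\mu_i\to U_\mu(\tau)$.*
2. *Let $\Gamma(u)$ be a continuous path of states with $\Gamma(0)=\mu$ and $s(\Gamma(u))\ne0$ for small $u>0$. For every real $\tau\ne0$, there are $u_i\downarrow0$ and $T_i\to\infty$ with $\mathcal G^{T_i}\Gamma(u_i)\to U_\mu(\tau)$.*

*Proof.* For the first part, apply Lemma 6 in the spaces $L^2(\mu_i)$, where $\bar x_t=((1-h)^t-1)f_0v$. Then use the continuity of $U$.

For the second part, consider the function $u\mapsto s(\Gamma(u))(1-m_2(\Gamma(u)))^T$, which vanishes at $0$. At any small fixed $u>0$, it lies beyond $\tau$ for all large $T$ of the right parity. By the intermediate value theorem it equals $\tau$ at some smaller $u$. Now apply the first part. ∎

**Lemma 9.** *For a wide toy model and $h>2$, let $\mu=h\nu/\int\xi^2d\nu$. If $U_\mu(\mathbb R)$ meets $\mathcal C$, then $\liminf\Pr(\text{convergence})>0$. If it meets $\mathcal D$, then $\liminf\Pr(\text{divergence})>0$.*

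*Proof.* The trace condition makes $\mu$ an unstable minimum. By the law of large numbers, $\mu_0\to\mu$ in probability. By the central limit theorem, $\sqrt n\,s_0$ tends in law to a nondegenerate Gaussian.

Choose an even $T$ with $r^T/\sqrt n\in[1,r^2)$. Every subsequence has a further subsequence along which $s_0(-r)^T$ tends in law to a nondegenerate Gaussian $Z$. By Lemma 8, $\mu_T$ then tends in law to $U_\mu(Z)$. The sets $\mathcal C$ and $\mathcal D$ are open and $Z$ has full support, so the portmanteau theorem gives the claim. ∎

### B.3 The Case of Equality

We use two standard facts (see B. Ya. Levin, 1996).

- **(F1)** If $w$ is subharmonic on $\mathbb C$, $w\le0$ on $\mathbb R$, and $w(\tau)\le(\gamma+o(1))|\tau|$ as $|\tau|\to\infty$, then $w\le\gamma|\operatorname{Im}\tau|$.
- **(F2)** If a quotient of entire functions of finite order is entire, it has finite order. An entire function of finite order that is bounded outside a strip is constant, by the Phragmén–Lindelöf and Liouville theorems.

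**Proposition 10.** *Let $\mu$ be an unstable minimum whose curve $U_\mu(\mathbb R)$ has bounded mass. Then $m_2(\mu)\le4$. If $m_2(\mu)=4$, then $|\xi|$ is $\mu$-almost everywhere constant.*

*Proof.* The function $s(\tau)$ is bounded on $\mathbb R$. Lemma 7 with $\ell=s$ and $E=\mathbb R$ gives $\varrho\ge1$, which is the first claim.

From now on let $m_2(\mu)=4$, so that $r=3$. We regard $m_k(\tau)=\int\xi^kX(\tau)^2d\mu$ as entire functions.

*Step 1: growth away from the real axis.* As in Lemma 5, choose $C_1\ge1$ so that $[X]=C_1\max(1,|X|)$ satisfies $[X']\le[X]^3$. Define the escape rate
$$g(\tau)=\lim_{k\to\infty}3^{-k}\log\big[X((-3)^k\tau)\big].$$
This is a decreasing limit of continuous, nonnegative, subharmonic functions, so $g$ is subharmonic. It vanishes on $\mathbb R$ and satisfies
$$g(-3\tau)=3g(\tau),\qquad 0\le g\le\log[X].$$
In particular $g\le C|\tau|$, and (F1) shows that $\gamma=\sup g/|\operatorname{Im}\tau|$ is finite.

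The function $p=\gamma\operatorname{Im}\tau-g$ is nonnegative and superharmonic in the upper half-plane. Suppose it is not identically zero. By the minimum principle, it dominates a positive multiple of $\min\big(1,\log|(\tau+i)/(\tau-i)|\big)$. Then $p\ge c\operatorname{Im}\tau$ for $1\le|\tau|\le9$. By homogeneity, $g\le(\gamma-c)|\operatorname{Im}\tau|$ everywhere, which contradicts the definition of $\gamma$. Hence
$$g(\tau)=\gamma|\operatorname{Im}\tau| . \tag{7}$$

By Dini's theorem, the limit defining $g$ is uniform on the unit disc. This gives $\log[X(\tau)]\le(\gamma+o(1))|\tau|$, and a second use of (F1) yields
$$e^{\gamma|\operatorname{Im}\tau|}\le[X(\tau)]\le Ce^{\gamma|\operatorname{Im}\tau|}.$$
Here $\gamma>0$, because $X$ is not constant.

Since $[X(-3\tau)]\le(1+\xi_+|s(\tau)|)\,[X(\tau)]$, we obtain $|s(\tau)|\ge ce^{2\gamma|\operatorname{Im}\tau|}$ outside a horizontal strip. We also have $|m_2(\tau)|\le Ce^{2\gamma|\operatorname{Im}\tau|}$. Thus $(m_2-4)/s$ is bounded outside that strip.

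*Step 2: the zeros of $s$.* Let $\tau_1$ be a zero of $s$ of multiplicity $d$. Then $X(\tau_1)$ is a fixed point, so $g(\tau_1)=0$. By (7), $\tau_1$ is real.

Put $\hat h=m_2(\tau_1)\ge0$. We claim that $\hat h\le4$. If $\hat h>2$, apply the second part of Lemma 8 to the path $U_\mu(\tau_1+u)$. It shows that the unstable curve of $U_\mu(\tau_1)$ lies in the closure of $U_\mu(\mathbb R)$. That curve therefore has bounded mass, and the first claim of the proposition gives $\hat h\le4$.

Fix $r_1>\max(1,|1-\hat h|)$. By (5), on a small complex ball around $X(\tau_1)$ we have $|s'|\le r_1|s|$ and $|X'-X|\le C|s|$. So for $\tau$ near $\tau_1$, the orbit of $X(\tau)$ stays in this ball for $k$ steps whenever $r_1^k|s(\tau)|\le c$. In that case $g(\tau)\le C3^{-k}$. Taking the largest such $k$ gives
$$g(\tau)\le C|s(\tau)|^{\log3/\log r_1}\le C|\tau-\tau_1|^{d\log3/\log r_1}.$$
Comparison with (7) on the vertical line through $\tau_1$ gives $r_1\ge3^d$. Hence $\max(1,|1-\hat h|)\ge3^d$. Since $0\le\hat h\le4$, this forces $d=1$ and $\hat h=4$.

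It follows that $(m_2-4)/s$ is entire. By Step 1 and (F2), it is a constant $2\kappa$:
$$m_2=4+2\kappa s\qquad\text{along the curve.} \tag{8}$$

*Step 3: the moments.* Put $M_k=m_{k+2}-\kappa m_{k+1}$. These quantities obey the recursion (4), and (8) says that $M_0\equiv4$. The recursion for $M_0$ therefore gives
$$2M_1=sM_2 . \tag{9}$$
Substitute (8), (9) and $m_3=M_1+\kappa m_2$ into (5). The result is
$$s'=s(-3+\beta s^2),\qquad\beta=\tfrac14M_2+\kappa^2 .$$
Identity (9) also holds one step later. Its two sides are then
$$2M_1'=s(-3M_2+2sM_3),\qquad s'M_2'=s\big(-3M_2+6sM_3-3s^2M_4+\beta s^2M_2'\big).$$
Equating them gives
$$4M_3=s\,(3M_4-\beta M_2'). \tag{10}$$

Now evaluate at $\tau=0$. Equations (9) and (10) give $M_1=M_3=0$, that is, $m_3=4\kappa$ and $m_5=\kappa m_4$. Consequently
$$M_2=m_4-4\kappa^2,\qquad\beta=\tfrac14m_4,\qquad M_4=m_6-\kappa^2m_4 .$$
Differentiating $M_3(-3\tau)=M_3-2sM_4+s^2M_5$ at $0$ gives $\partial_\tau M_3=M_4/2$. Differentiating (10) then gives $M_4=\beta M_2$.

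The terms in $\kappa$ cancel from this equation, and it leaves $4m_6=m_4^2$. Since $m_2=4$,
$$\int\xi^2d\mu\int\xi^6d\mu=\Big(\int\xi^4d\mu\Big)^2 .$$
Equality in the Cauchy–Schwarz inequality makes $\xi^2$ constant almost everywhere. ∎

**Proof of Theorem 2.** Let $\mu=h\nu/\int\xi^2d\nu$. For $h\ge4$, Proposition 10 shows that $U_\mu(\mathbb R)$ has unbounded mass, so it meets $\mathcal D$. Since $U$ is continuous and $\mathcal D$ is open, the same holds for $h$ slightly below 4. Now apply Lemma 9. ∎

### B.4 Two Eigenvalues

**Lemma 11.** *Let $\mu$ be the unstable minimum on $\{a,-b\}$ with $m_2=\bar h$, under either hypothesis of Theorem 3. Then some state in $U_\mu(\mathbb R)$ has an orbit whose mass tends to zero.*

*Proof.* For a state with a single atom $\xi$, the quantity $W=\xi^2m_0/2$ obeys $W'=W(1-W)^2$. It tends to zero if $W<2$. A step with $s=1/a$ or $s=-1/b$ removes one of the two atoms. It therefore suffices to find such a step that leaves $W<2$.

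*The case $\bar h=4$.* Rescale so that $ab=1$, and put $\Delta=a-b$. Then $\xi^2=\Delta\xi+1$ on the support. We also have $(1+\Delta^2)b^2\le1$ and $\Delta b=1-b^2$. Write $m_0=4+2\Delta e$. The equations (5) become
$$e'=(1+s^2)e+s^3,\qquad s'=(1+\Delta^2)s^3-3s-\Delta es(2-\Delta s).$$

Let $S$ be the set of states with $s=-u$, where $0<u\le b$ and $0\le e\le u^3/2$. One step from $S$ gives
$$w:=s'\ge2u,\qquad -w^3/8\le e'\le0 .$$
If moreover $w\le b$, a second step gives
$$-s''\ge\big(3-1-\tfrac14\big)w=\tfrac74w,\qquad 0\le e''\le w^3\le\tfrac12|s''|^3 . \tag{11}$$

Along the curve, $e(\tau)=-\tau^3/28+O(\tau^4)$, so $U_\mu(\tau)\in S$ for small $\tau<0$. Let $(\tau_*,0)$ be the maximal interval on which $|s(\tau)|<b$ and $s(-3\tau)<b$. Induction under $\tau\mapsto9\tau$ shows that, on this interval, $U_\mu(\tau)\in S$ and $|s(9\tau)|\ge\frac72|s(\tau)|$. Hence $\tau_*$ is finite.

At the endpoint, $|s(\tau_*)|\le\frac12s(-3\tau_*)\le b/2$. It must therefore be the second constraint that fails, so $s(-3\tau_*)=b=1/a$. The next step removes the atom at $a$, and by (11) it leaves $e\le b^3$. Thus
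$$W\le2b^2+\Delta b^5<2b^2+2\Delta b=2 .$$

*The case $\bar h>4$.* Rescale so that $a=1$. Put $p=\mu(\{1\})/2$ and $q=b\,\mu(\{-b\})/2$, so that $s=p-q$. At the minimum, $p=q=p_0\le\bar h/2$.

By Lemma 7, $s(\tau)$ is unbounded on $\mathbb R$. Let $\tau_1$ be a real point of least modulus at which $s\in\{1,-1/b\}$. Every earlier step has $s\in(-1/b,1)$, and so multiplies $p^bq$ by $\big((1-s)^b(1+bs)\big)^2\le1$. Hence $p^bq\le p_0^{1+b}$ at $\tau_1$.

If $s(\tau_1)=1$, then $q<p$ and so $q\le p_0$. The next step leaves $W=bq(1+b)^2$.

If $s(\tau_1)=-1/b$, then $q\ge1/b$ and so $p\le p_0(bp_0)^{1/b}$. The next step leaves $W=p(1+1/b)^2$.

In both cases $W\to0$ as $b\to0$. ∎

Call an unstable minimum *mixed* if its curve meets both $\mathcal C$ and $\mathcal D$. This is an open condition among unstable minima. By Proposition 10 and Lemma 11, the minima in Lemma 11 are mixed, for any $\Sigma$ that contains $a$ and $-b$.

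**Proof of Theorem 3.** For $h$ near $\bar h$, the minimum $h\nu/\int\xi^2d\nu$ is mixed. Apply Lemma 9. ∎

**Proof of Theorem 4, second part.** The matrix $\psi$ has eigenvalues of both signs, and they do not all have the same modulus. It therefore has eigenvalues $a>0>-b$ with $a\neq b$. Replacing $\psi$ by $-\psi$ if necessary, assume that $a>b$. Let $\mu$ be the mixed minimum on these two points with $m_2=4$.

Put $p_0=a\mu(\{a\})/2=b\mu(\{-b\})/2$. By the intermediate value theorem, the equation
$$p_0(1-as)^{-2}-p_0(1+bs)^{-2}=s$$
has a root $s>1/a$. The state $(1-s\xi)^{-2}\mu$ then has output $s$ and maps to $\mu$ in one step. Realize this state by weights $\theta_*$ and a learning rate $\eta_*$.

For the initial weights $\theta_*$, the output $z_1$ is a difference of squares of two affine functions of $\eta$. These functions have no common root, so $\eta_*$ is a simple root of $z_1$.

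For every $\theta_0$ near $\theta_*$, the polynomial $z_1(\eta)$ therefore has a simple root near $\eta_*$. At that root, the state $\mu_1$ is a minimum close to $\mu$, so it is mixed. Apply the second part of Lemma 8 to the path $\eta\mapsto\mu_1(\eta)$. It shows that learning rates with $\mu_1\in\mathcal C$, and learning rates with $\mu_1\in\mathcal D$, both accumulate at the root from the same side. These two sets of learning rates are open and disjoint, which proves the claim. ∎

## Appendix C. Multiple Datapoints

### C.1 Proof of Theorem 1

Put $x=\zeta(\theta-\theta_0)$ and $f=\zeta\epsilon/\sqrt{D\lambda}$. Training takes the form (1), with
$$JJ^T=H_0/\lambda,\qquad K=B^{3/2},\qquad |f_0|\le C\zeta,\qquad|Pf_0|\ge c\zeta .$$
Call $h$ *good* if $\sup_tL_t\le R\zeta^{-2}$. For a good rate, $|f(x_t)|^2\le2BR$ at all times.

*Windows.* Let $\Lambda=\log\zeta^{-1}$. For even $T$, define
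$$I_T=\{h:\ T-2\le\Lambda/\log(h-1)\le T\}.$$
These intervals have disjoint interiors and cover $[h_1,h_2]$. Those that meet $[h_1,h_2]$ have $T\asymp\Lambda$ and length $O(1/\Lambda)$.

Take any sequence of such windows shrinking to a point $h_\infty$, and put $r=h_\infty-1$. We will show that the good fraction of $I_T$ has limit superior at most $\varrho=\log3/\log r$. By compactness, this bound then holds uniformly over the windows, and summing over them proves the theorem. We may assume that the good fraction converges, and then pass to subsequences freely.

Parametrize $I_T$ affinely and increasingly by $h(u)$, with $u\in[0,1]$. Then
$$\zeta\,(h(0)-1)^T=1,\qquad T\,\frac{h(u)-h(0)}{r}\to2u\log r . \tag{12}$$

*The linear stage.* From (1),
$$\bar x_t=q_t(A;h)J^Tf_0,\qquad q_t(a;h)=-h\sum_{j<t}(1-ha)^j=\frac{(1-ha)^t-1}{a}.$$
Let $\delta=\Lambda^{-1/2}$, and fix $u$ and $k$. For $0\le a\le1-\delta$ we have $|1-ha|\le(h-1)(1-\delta)$, so
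$$\zeta\,|q_{T-k}(a;h(u))|\le CTe^{-\delta T}\to0 .$$
For $1-\delta\le a\le1$, equation (12) gives, uniformly in $a$,
$$\zeta\,q_{T-k}(a;h(u))=(-r)^{-k}r^{2u}\,\zeta\,q_T(a;h(0))+o(1).$$

Let $\Pi$ be the spectral projector of $A$ onto $[1-\delta,1]$, and put $Y=\Pi\,q_T(A;h(0))J^Tf_0$. At the rate $h(u)$, the last two displays give
$$\bar x_{T-k}=(-r)^{-k}r^{2u}\,Y+o(1). \tag{13}$$

Clearly $|Y|\le C$. For a lower bound, note that $\zeta|q_T(a;h(0))|\ge c$ when $a\ge1-1/\Lambda$. The component of $J^Tf_0$ in that spectral range is $J^TPf_0$, whose norm is at least $c\zeta$. Hence $|Y|\ge c$, and we may assume that $|Y|\to c_0>0$.

*The limiting loss.* Choose the reference map with
$$\tilde h=h_\infty,\qquad\tilde A=A(I-\Pi)+\Pi,\qquad v=Y/|Y| .$$
It satisfies $\|\tilde A-A\|\le\delta$, and it does not depend on $u$. Let $\Phi$ be its unstable curve, and consider the scalar entire functions
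$$\big(J\Phi+Q(\Phi)\big)^T\big(J\Phi+Q(\Phi)\big)=|Jv|^2\tau^2+O(\tau^3).$$
They obey a common growth bound by (2), and $|Jv|\to1$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $\ell$ with
$$\ell(\tau)=\tau^2+O(\tau^3),\qquad\log^+|\ell(\tau)|\le C(1+|\tau|^\varrho).$$

By (13) and Lemma 6, the run at rate $h(u)$ satisfies
$$|f(x_{T+j})|^2\to\ell\big((-r)^jc_0r^{2u}\big)\qquad\text{for every }u\in[0,1]\text{ and }j\in\mathbb Z .$$
So if $h(u)$ is good for infinitely many members of the sequence, then $c_0r^{2u}$ belongs to
$$E=\{\tau\in\mathbb R:\ |\ell((-r)^j\tau)|\le2BR\ \text{ for all }j\in\mathbb Z\}.$$
This set is closed and satisfies $-rE=E$. By the reverse Fatou lemma and Lemma 7, the limiting good fraction is at most
$$\operatorname{Leb}\{u\in[0,1]:\ c_0r^{2u}\in E\}\le\varrho .\qquad∎$$

### C.2 Gaussian Initialization

Fix $D$, and let $\zeta^2=1/n$ and $\theta_0\sim\mathcal N(0,I)$. Assume that $|\phi_\alpha|$, $\|\psi_\alpha\|$, $|y_\alpha|$ and $|\zeta\operatorname{Tr}\psi_\alpha|$ are bounded, and that $\lambda_{\max}(\mathbb EH_0)$ is bounded below.

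Second moment bounds give $L_0=O(1)$ and $\|H_0-\mathbb EH_0\|=O(n^{-1/2})$ in probability. Let $e$ be a top unit eigenvector of $\mathbb EH_0$. Then $|(H_0-\lambda)e|=O(n^{-1/2})$, and so $|(I-P)e|=O(n^{-1/2}\log n)$ in probability.

The variable $e^T\epsilon_0$ is a quadratic polynomial in $\theta_0$ with variance at least $\frac D2\lambda_{\max}(\mathbb EH_0)$. Its quadratic part has operator norm $O(\zeta)$, so after centering and scaling it is asymptotically normal. It is therefore bounded away from zero in probability, and so is $|P\epsilon_0|$. For every $\delta_0>0$, there is thus a $B$ such that the model is $B$-regular with probability at least $1-\delta_0$ for all large $n$.
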